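# How Much Core Data Does Mixed-Linear Forgetting Need? Sharp Rates for Shallow ReLU Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-linear forgetting trains a network on $m$ "core" samples that are never deleted, linearizes it, and fits $n$ deletable samples by least squares. We determine the best worst-case squared error of this design, over all architectures and all uses of the core data, in the following model. Inputs are uniform on the sphere $\mathbb S^p$. The probabilities of the $C$ classes come from a norm-bounded shallow ReLU network and lie between $1/(2C)$ and $3/(2C)$.

For $m\le n$ and $s=n/C\ge2$, the optimal normalized risk is $u^{-p/(2p+3)}s^{-3/(2p+3)}$, where $u$ is $m/\sqrt C$ clipped to $[s^{3/(p+3)},s]$. This holds up to constants depending only on $p$. Hence, for large $n/C$, order $n/\sqrt C$ core samples are necessary and sufficient to match unrestricted training. The result joins the known rates for kernels and for networks, and extends their separation to learned kernels. In high dimension we also prove a lower bound for arbitrary ways of fitting the linearized output. Finally, when the input distribution is known, every mixed-linear learner can be replaced by one that forgets exactly by subtraction and has at most 12 times its risk.

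## 1. Introduction

A provider who promises to delete training data on request has to decide how much data to exempt from that promise. Golatkar, Achille, Ravichandran, Polito and Soatto [1] showed how to exploit such an exempt *core* set. Their method, ML-Forgetting, trains a network on the core set and replaces it with its first-order Taylor expansion in the weights. The deletable *user* data enters only through a quadratic objective, so a Newton step removes it.

They report accuracy close to that of ordinary fine-tuning. On their fine-grained benchmarks, however, they place 30% of the task data in the core. Could a better architecture, or better use of the core, make this share negligible?

Lower bounds for kernel methods do not settle the question, because they require the kernel to be chosen without the labels. Here the kernel is learned from labeled samples of the same task. We therefore study estimators that are arbitrary in $m$ samples and linear in the labels of $n$ others.

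Throughout, the loss is squared error and class probabilities lie in $[1/(2C),3/(2C)]$. Our contributions are:

1. **A sharp rate.** For shallow ReLU targets and uniform inputs on the sphere, we find the minimax risk of mixed-linear learners in terms of $m$, $n$ and $C$, with no logarithmic gap (Theorem 2). The lower bound covers every architecture and every core training procedure.
2. **A threshold for the core.** In this model, with the dimension fixed and $n/C$ large, the ratio $m/n$ must be at least of order $1/\sqrt C$ to match unrestricted training. A feature test on the core followed by ridge regression attains this.
3. **A bound for other fitting rules.** In high dimension, the core size limits the accuracy of the linearized output however the user weights are fitted (Theorem 3).
4. **Forgetting by subtraction.** For a known input distribution, the Hessian, the passes over retained data and the added noise can all be eliminated, at a factor of at most 12 in risk (Theorem 1). This reduction need not be computationally efficient.

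## 2. Related Work

**Forgetting.** Cao and Yang [2] observed that a model computed from sums over samples can forget by subtraction. Theorem 1 shows that such models are, up to a constant, as accurate as all mixed-linear ones. Recent lower bounds for unlearning concern running time [3], risk under strongly convex losses [4], and memorization [5]. We study the accuracy lost by linearizing.

**Linear estimators.** Donoho, Liu and MacGibbon [6] compared linear estimators with projections, and Theorem 1 adapts that idea. Donoho and Johnstone [7] proved that linear estimators are suboptimal on spatially inhomogeneous classes. Suzuki [8] used this to separate deep networks from kernels.

The closest result is due to Parhi and Nowak [9]. For scalar shallow ReLU targets on a $p$-dimensional ball, they obtain the minimax rate $n^{-(p+3)/(2p+3)}$ up to logarithms, and the lower bound $n^{-3/(p+3)}$ for linear estimators. These exponents are the two endpoints of Theorem 2. See [10] for recent minimax bounds and [11] for vector-valued network classes.

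**Learned features.** Learning features and then fitting a linear model can beat fixed kernels [12], and such transfer has been analyzed precisely for linear networks [13]. We know of no earlier minimax rate on ReLU classes that optimizes over all feature learners with a given number of labels.

**Techniques.** Nearly orthogonal ridge functions underlie the width bounds of [14, 15]. The $\sqrt C$ gap between detecting and estimating a vector is classical, as is the second-moment method that proves it [16]. The same gap appears in multi-task support recovery [17]. We also use the information bound on selection bias of [18], the wavelet–vaguelette idea [19], and leave-one-out analysis of ridge regression [20, 21].

## 3. Preliminaries and Notations

Let $p,C\ge2$. Let $P$ be the uniform distribution on $\mathbb S^p\subset\mathbb R^{p+1}$, and let $Q$ be the product of $P$ and the uniform distribution on $[C]$. Put $\mathcal H=L^2(Q)$. On $\mathbb R^C$ we use the inner product $\langle a,b\rangle_C=C^{-1}\sum_ca_cb_c$ and its norm $|a|$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$.

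A *task* is a function $f\in\mathcal H$ with $|f(x,c)|\le1/2$ and $\sum_cf(x,c)=0$. Its samples are drawn independently according to

$$x\sim P,\qquad \Pr(y=c\mid x)=\frac{1+f(x,c)}{C}.$$

Thus a sample has density $1+f$ with respect to $Q$. The *risk* of an estimate $\hat f$ is $\mathbb E\|\hat f-f\|^2$. This is $C$ times the excess squared loss of $(1+\hat f)/C$ on one-hot labels.

Let $\sigma(t)=\max(t,0)$. The class $\mathcal F$ consists of the tasks of the form

$$f(x,\cdot)=\int a(\omega)\,\sigma(\omega\cdot x)\,d\nu(\omega),\qquad \int|a(\omega)|\,d\nu(\omega)\le1,$$

where $\nu$ is a probability measure on $\mathbb S^p$ and $a(\omega)\in\mathbb R^C$. Up to scale, this is the norm that weight decay induces on shallow networks of unrestricted width [11].

## 4. The Mixed-Linear Learning Problem

The learner receives a core set of $m$ samples and a user set $(x_i,y_i)_{i\le n}$ from the same task. Let $Z$ consist of the core set and an independent random seed whose law does not depend on the task. Any amount of task-independent pre-training data can be included in the seed. Write $X=(x_1,\dots,x_n)$.

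**Definition 1.** A learner is *mixed-linear* if its output has the form

$$\hat f=g_0+\sum_{i=1}^n g_i(y_i),$$

where $g_0$ and the $g_i(c)$, $c\in[C]$, are elements of $\mathcal H$ depending measurably on $(Z,X)$.

Equivalently, the output is affine in the one-hot user labels.

**ML-Forgetting is mixed-linear.** The model of [1] is the core network's output plus its Jacobian applied to the user weights. The user objective has a Hessian that does not involve the user labels, and a gradient that is affine in them. Its minimizer is therefore affine in these labels. So is every SGD iterate, with or without momentum or added noise. This requires hyperparameters chosen without the user labels, so a validation set must be counted as core data.

Let $R_{\rm ML}(m,n)$ be the infimum, over mixed-linear learners, of the worst-case risk on $\mathcal F$. Let $R_{\rm all}(m,n)$ be the same infimum over all learners that use the $m+n$ samples.

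## 5. Forgetting by Subtraction

We first reduce every mixed-linear learner to a simple form. Let $E=e+\operatorname{span}(\phi_1,\dots,\phi_d)$ be an affine subspace of $\mathcal H$, where the $\phi_a$ are orthonormal and orthogonal to $e$. Put $\bar\phi_a=\phi_a-\int\phi_a\,dQ$. The *averaging model* on $E$ is

$$\hat f_E=e+\sum_aw_a\phi_a,\qquad w=\frac1n\sum_{i=1}^n\bar\phi(x_i,y_i).$$

It forgets a proper subset $\mathcal D_f$ of the user data by the update

$$\boxed{\;w\mapsto\frac{nw-\sum_{(x,y)\in\mathcal D_f}\bar\phi(x,y)}{n-|\mathcal D_f|}\;}$$

The result equals the weights trained on the retained data with the same features. This remains true over any sequence of requests.

**Theorem 1.** *For every mixed-linear learner $\hat f$ there is a finite-dimensional affine subspace $E=E(Z)$ such that, for every task $f$,*

$$\mathbb E\Big[\operatorname{dist}^2(f,E)+\frac{\dim E}{n}\Big]\le8\,\mathbb E\|\hat f-f\|^2,\qquad \mathbb E\|\hat f_E-f\|^2\le12\,\mathbb E\|\hat f-f\|^2.$$

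*This holds for any input distribution $P$. The construction of $E$ uses $P$ and $n$, but no user data.*

The accuracy of a mixed-linear learner is thus governed by how well its core data can select a small subspace near the target.

## 6. Bounds on Achievable Accuracy

Define

$$s=\frac nC,\qquad u=\min\Big\{s,\ \max\Big\{\frac m{\sqrt C},\ s^{\frac3{p+3}}\Big\}\Big\},\qquad r=u^{-\frac p{2p+3}}\,s^{-\frac3{2p+3}}.$$

**Theorem 2.** *In the model of Section 3, for all $n\ge2C$ and $0\le m\le n$,*

$$\boxed{\;R_{\rm ML}(m,n)\asymp r,\qquad R_{\rm all}(m,n)\asymp s^{-\frac{p+3}{2p+3}}.\;}$$

*The first rate is attained by ridge regression on features selected with the core data.*

There are three regimes:

| Core size | Order of $R_{\rm ML}$ | Comparison |
|---|---|---|
| $m\le\sqrt C\,s^{3/(p+3)}$ | $s^{-3/(p+3)}$ | same as with no core |
| intermediate | $(\sqrt C/m)^{p/(2p+3)}s^{-3/(2p+3)}$ | both sets matter |
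| $m\ge n/\sqrt C$ | $s^{-(p+3)/(2p+3)}$ | same as unrestricted training |

**Role of the core size.** The ratio of the two risks is of order $(s/u)^{p/(2p+3)}$. As $s\to\infty$ with $p$ fixed, it stays bounded exactly when $m\sqrt C/n$ stays bounded away from zero. With a fixed number of classes, a constant fraction of the data must therefore be core data.

**Role of the user data.** In the intermediate regime, the best mixed-linear learner has the same rate as an unrestricted learner with

$$(\sqrt C\,m)^{\frac p{p+3}}\;n^{\frac3{p+3}}$$

samples. The exponent of $n$ tends to zero as the dimension grows.

**Role of the number of classes.** Each feature has a coefficient vector $\beta\in\mathbb R^C$. Estimating $\beta$ takes about $C/|\beta|^2$ samples, while detecting that it is nonzero takes about $\sqrt C/|\beta|^2$. The core only has to detect features, since the user data can estimate their coefficients linearly. The lower bound shows that no use of the core saves more.

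**Other fitting rules.** The next bound has absolute constants and does not assume linearity in the labels.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. In the model of Section 3, let $m\ge\sqrt C$, $d\ge1$ and $p\ge c_0\log(m+d)$. Suppose the output of a learner always lies in a subspace of $\mathcal H$ that has dimension at most $d$ and is determined by $(Z,X)$. Then, for every $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\ge\frac{c_1}{p\log^4(m+d)}\cdot\frac{C^{1/4}}{\sqrt m}.$$

*In contrast, $R_{\rm all}(m,n)\le8\sqrt{C/n}$ in every dimension.*

This covers a linearized network with $d-1$ user weights, fitted with any loss and regularizer, provided its output is read without a final nonlinearity. Suppose $\sqrt C\le m\le n$, $d$ is polynomial in $n$, and $p$ is a sufficiently large constant times $\log n$. Then risk $O(\sqrt{C/n})$ requires $m=\Omega\big(n/(\sqrt C\log^{10}n)\big)$.

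## 7. Conclusion

Given the input distribution, the deletion step of mixed-linear forgetting can be made an exact subtraction, at a constant factor in risk. Its need for core data cannot be removed. On shallow ReLU targets, the best design needs a core-to-user ratio of order $1/\sqrt C$ to match unrestricted training.

These are worst-case results for squared error with noisy labels, so they do not contradict the benchmark accuracies of [1]. They do not cover softmax outputs or classification error, and they do not limit forgetting methods outside the stated classes. Our optimal learner uses designed features, each an infinite-width ReLU network. Whether ordinary pre-training attains the same rate remains open.

## Appendix A. Theoretical Results

### A.1 Reduction to subspaces

**Proof of Theorem 1.** Condition on $Z$. By moving class averages into $g_0$, we may assume $\sum_cg_i(c)=0$. Define

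$$v=\mathbb E_X\sum_i\frac1C\sum_c\|g_i(c)\|^2,$$

which does not depend on $f$. Given $X$, the labels are independent and each class has probability at least $1/(2C)$. The variance of $\hat f$ given $X$ therefore has expectation at least $v/2$.

If $v$ or $\mathbb E_X\|g_0\|^2$ is infinite, the conditional risk is infinite for every task, and we take $E=\{0\}$. Otherwise put $b=\mathbb E_Xg_0$ and define an operator $M$ on $\mathcal H$ by

$$Mf=\int f(x,c)K(x,c)\,dQ,\qquad K(x,c)=\sum_i\mathbb E[g_i(c)\mid x_i=x]\in\mathcal H.$$

Then $\mathbb E[\hat f\mid Z]=b+Mf$. The bias–variance decomposition given $X$, followed by Jensen's inequality, gives

$$\mathbb E[\|\hat f-f\|^2\mid Z]\ge\|b+Mf-f\|^2+v/2.\tag{1}$$

By Cauchy–Schwarz, $\|M\|_{\rm HS}^2=\int\|K\|^2dQ\le nv$. Splitting the singular values at $1/2$ gives $M=M_1+M_2$ with $\operatorname{rank}M_1\le4nv$ and $\|M_2\|\le1/2$. Set

$$E=(I-M_2)^{-1}(b+\operatorname{range}M_1).$$

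Since

$$f-(I-M_2)^{-1}(b+M_1f)=(I-M_2)^{-1}(f-Mf-b),$$

we have $\operatorname{dist}^2(f,E)+\dim E/n\le4\|b+Mf-f\|^2+4v$. Together with (1), this proves the first inequality.

In the averaging model, $\mathbb Ew_a=\langle f,\phi_a\rangle$. Also $\operatorname{Var}w_a\le3/(2n)$, because $1+f\le3/2$. Its conditional risk is thus at most $\operatorname{dist}^2(f,E)+3\dim E/(2n)$, which proves the second inequality. ∎

### A.2 Nearly orthogonal networks

For a finite signed measure $\mu$ on $\mathbb S^p$, let $T\mu(x)=\int\sigma(\omega\cdot x)\,d\mu(\omega)$. We identify a function $g$ with the measure $g\,dP$. Put $\gamma=(p+3)/2$.

**Fact 1** (Bach [22, Appendix D]). *The operator $T$ multiplies spherical harmonics of degree $\ell$ by a scalar $\kappa_\ell$. This scalar is zero for odd $\ell\ge3$. For all other $\ell$, $|\kappa_\ell|\asymp(1+\ell)^{-\gamma}$.*

Call $\psi_1,\dots,\psi_N$ an *$(N,\rho,\alpha)$-system* if $\psi_j=T\mu_j$ with total variation $\|\mu_j\|\le1/\rho$, and

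$$\alpha\|v\|_2^2\le\Big\|\sum_jv_j\psi_j\Big\|_{L^2(P)}^2\le\|v\|_2^2\qquad\text{for all }v\in\mathbb R^N.$$

**Lemma 1.** *For every $N\ge1$ there is a system with $\rho\asymp N^{-3/(2p)}$ and $\alpha\asymp1$.*

*Proof.* By a volume argument, there are $h\asymp N^{-1/p}$ with $h\le1$, and points $\xi_1,\dots,\xi_N$, such that the $2N$ caps of radius $h$ around the points $\pm\xi_j$ are disjoint. Fix a smooth function $\zeta$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Using geodesic distance, define the even functions

$$\zeta_j(\omega)=\zeta(\operatorname{dist}(\omega,\xi_j)/h)+\zeta(\operatorname{dist}(\omega,-\xi_j)/h).$$

Let $A=h^2(I-\Delta)$, where $\Delta$ is the spherical Laplacian. Its eigenvalue in degree $\ell$ is of order $h^2(1+\ell)^2$. For each fixed integer $q\ge0$, the functions $A^q\zeta_j$ have disjoint supports of measure $\lesssim h^p$. Rescaling normal coordinates by $h$ shows that $|A^q\zeta_j|\lesssim1$.

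For a unit vector $v$, put $\Phi(q)=\|A^q\sum_jv_j\zeta_j\|^2$. The spectral expansion shows that $\Phi$ is log-convex in $q$. We have $\Phi(q)\lesssim h^p$ at each fixed nonnegative integer. Moreover,

$$\Phi(0)\asymp h^p,\qquad \Phi(1/2)\ge h^2\sum_jv_j^2\|\nabla\zeta_j\|^2\gtrsim h^p.$$

Log-convexity bounds $\Phi$ above between consecutive integers. It also gives $\Phi(q)\ge\Phi(0)(\Phi(1/2)/\Phi(0))^{2q}$ for $q\ge1/2$. Hence $\Phi(q)\asymp h^p$ for each fixed real $q\ge1/2$.

Fix an integer $q\ge(\gamma+1)/2$. Only even degrees occur, so Fact 1 gives

$$\Big\|\sum_jv_jTA^q\zeta_j\Big\|^2\asymp h^{2\gamma}\Phi(q-\gamma/2)\asymp h^{2\gamma+p}.$$

Take $\mu_j$ to be a small constant times $h^{-\gamma-p/2}A^q\zeta_j$. Its total variation is $\lesssim h^{p/2-\gamma}=h^{-3/2}$. ∎

**Lemma 2.** *Let $p'=\lfloor(p+1)/2\rfloor>16\log N$, and let $\ell$ be the least even integer with $2^\ell\ge4N$. There is a system with $\alpha=3/5$ and $\rho=1/(2\ell^2\sqrt{p+1})$.*

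*Proof.* Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_1,\dots,v_N\in\mathbb R^{p'}$ with $|v_i\cdot v_j|\le1/2$ for $i\ne j$. Let $x',x''$ be two disjoint blocks of $p'$ coordinates of $x$. Define

$$z_j(x)=(v_j\cdot x',\,v_j\cdot x''),\qquad g(z)=\|z\|_2\cos(\ell\arg z).$$

Under the standard Gaussian on $\mathbb R^2$, the function $g$ has norm 1 and is orthogonal to all polynomials of degree below $\ell$. For standard Gaussian $x$, the vectors $z_i,z_j$ have cross-covariance $(v_i\cdot v_j)I$. The Hermite expansion therefore gives $|\mathbb Eg(z_i)g(z_j)|\le2^{-\ell}$ for $i\ne j$. So the Gaussian Gram matrix has eigenvalues in $[3/4,5/4]$.

By homogeneity, passing to the sphere divides this matrix by $p+1$. Thus $\psi_j=\sqrt{4(p+1)/5}\,g(z_j)$ satisfies the norm condition. Finally, direct integration gives

$$g(z)=\pm\frac{\ell^2-1}2\int_0^{2\pi}\sigma\big(z\cdot(\cos\varphi,\sin\varphi)\big)\cos(\ell\varphi)\,d\varphi.$$

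This represents $g(z_j(x))$ by unit-norm neurons with total variation at most $2\ell^2$. ∎

### A.3 Lower bounds

Put $C'=\lfloor C/2\rfloor\ge C/3$. The next lemma tracks two kinds of information separately: which features are active, and what their coefficients are.

**Lemma 3.** *Take an $(N,\rho,\alpha)$-system, a divisor $k$ of $N$, and $0<t\le\rho/(2k)$. Let a subspace $V\subset\mathcal H$ be computed from $M$ samples and task-independent randomness, with $\mathbb E\dim V\le NC'/16$ for every $f\in\mathcal F$. Suppose that either*

*(i) $Mt^2\le\sqrt C/64$, or*

*(ii) $k=N$ and $Mt^2\le C/96$.*

*Then $\sup_{f\in\mathcal F}\mathbb E\operatorname{dist}^2(f,V)\ge\alpha kt^2/3$.*

*Proof.* **The prior.** Split $[N]$ into $k$ equal blocks. Form $S$ by choosing one index from each block, uniformly and independently. Let $\theta\in\mathbb R^{N\times C'}$ have independent uniform signs in the rows indexed by $S$, and zeros elsewhere. Define

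$$f_\theta(x,c)=t\sum_{j,i}\theta_{ji}\,\psi_j(x)\big(\mathbf 1\{c=2i-1\}-\mathbf 1\{c=2i\}\big).$$

Its values sum to zero over classes. Its network norm and its supremum norm are both at most $kt/\rho\le1/2$, so $f_\theta\in\mathcal F$. For every real matrix $\theta$,

$$\alpha\frac{2t^2}C\|\theta\|_F^2\le\|f_\theta\|^2\le\frac{2t^2}C\|\theta\|_F^2.\tag{2}$$

**Information about the signs.** Let $O$ denote the samples and the randomness. The Kullback–Leibler divergence of one sample from $Q$ is at most its $\chi^2$ divergence, which is $\|f_\theta\|^2\le kt^2$. Under either hypothesis,

$$I(\theta;O\mid S)\le Mkt^2\le kC'/32.\tag{3}$$

**Information about the support.** We claim that

$$I(S;O)\le k/16.\tag{4}$$

In case (ii), $S$ is deterministic. In case (i), fix $S$ and take an independent copy $\theta'$ of $\theta$ with the same support. By Jensen's inequality, the divergence of the conditional law of the samples from $Q^M$ is at most

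$$\log\mathbb E(1+\langle f_\theta,f_{\theta'}\rangle)^M\le\log\mathbb E\exp\Big(\frac{2Mt^2}C\sum_{i\le C'}\theta_i^\top G\theta_i'\Big).$$

Here $\theta_i$ is column $i$ restricted to $S$, and $G$ is the Gram matrix of $(\psi_j)_{j\in S}$. Since $0\preceq G\preceq I$, we have $\|G\theta_i\|_2^2\le k$. Integrating over $\theta'$ with $\cosh x\le e^{x^2/2}$ bounds the last display by

$$2M^2t^4kC'/C^2\le kM^2t^4/C\le k/16.$$

The mutual information is at most the average of these divergences, which proves (4).

**Distance to the subspace.** Project $V$ orthogonally onto the range of the linear map $\theta\mapsto f_\theta$, and pull the result back to $\mathbb R^{N\times C'}$. Let $\Pi$ be the orthogonal projector onto this subspace. Then $\operatorname{tr}\Pi\le\dim V$, and (2) gives

$$\operatorname{dist}^2(f_\theta,V)\ge\alpha\frac{2t^2}C\big(kC'-\|\Pi\theta\|_F^2\big).\tag{5}$$

We apply the Donsker–Varadhan inequality twice, in the form

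$$\mathbb EF(U,O)\le I(U;O)+\mathbb E_O\log\mathbb E_{U'}e^{F(U',O)},$$

where $U'$ is an independent copy of $U$.

First, let $q_j\in[0,1]$ be the average of the $C'$ diagonal entries of $\Pi$ that correspond to row $j$ of $\theta$. Take $U=S$. Independence across blocks and $e^q\le1+2q$ on $[0,1]$ give

$$\mathbb E\sum_{j\in S}q_j\le I(S;O)+\frac{2k}{N}\,\mathbb E\sum_{j\le N}q_j\le\frac k{16}+\frac k8.\tag{6}$$

Second, let $\Pi_S$ be the principal submatrix of $\Pi$ indexed by $S\times[C']$, so that $0\preceq\Pi_S\preceq I$. For a uniform sign vector $\varepsilon$ and a standard Gaussian vector $g$,

$$\mathbb Ee^{\varepsilon^\top\Pi_S\varepsilon/4}=\mathbb Ee^{g^\top\Pi_S^{1/2}\varepsilon/\sqrt2}\le\mathbb Ee^{g^\top\Pi_Sg/4}=\det(I-\Pi_S/2)^{-1/2}\le e^{\operatorname{tr}\Pi_S/2}.$$

Take $U=\theta$, conditionally on $S$, and use (3) and (6):

$$\mathbb E\|\Pi\theta\|_F^2\le4I(\theta;O\mid S)+2C'\,\mathbb E\sum_{j\in S}q_j\le\frac{kC'}8+\frac{3kC'}8=\frac{kC'}2.$$

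Substituting into (5) finishes the proof. ∎

**Lemma 4.** *Take a system and a subspace $V$ as in Lemma 3, with $N$ a power of two. If $t_0>0$ and $Mt_0^2\le\sqrt C/64$, then*

$$\sup_{f\in\mathcal F}\mathbb E\operatorname{dist}^2(f,V)\ge\frac\alpha{12}\min\{\rho^2,\ \rho t_0,\ Nt_0^2\}.$$

*Proof.* If $\rho\le2t_0$, take $k=1$ and $t=\rho/2$. Otherwise take $t=t_0$, and let $k$ be the largest power of two not exceeding $\min\{N,\rho/(2t_0)\}$. Apply Lemma 3(i). ∎

The definitions of $u$ and $r$ give, for $s\ge1$,

$$N_0:=sr=(s^2/u)^{\frac p{2p+3}}\ge1,\qquad N_0^{-\frac3{2p}}=r\sqrt u,\qquad ru\ge1.\tag{7}$$

The last inequality is an equality when $u=s^{3/(p+3)}$.

**Proof of the lower bounds in Theorem 2.** Consider first an arbitrary learner. Take $V=\operatorname{span}(\hat f)$ and $M=m+n\le2n$. Use Lemma 1, with $N$ the least power of two that is at least $16s^{p/(2p+3)}$. Set

$$k=N,\qquad t^2=\min\{1/(192s),\ \rho^2/(4N^2)\}\asymp1/s.$$

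Lemma 3(ii) gives $R_{\rm all}\gtrsim N/s\asymp s^{-(p+3)/(2p+3)}$. This also proves $R_{\rm ML}\gtrsim r$ when $m/\sqrt C>s$, since then $u=s$.

Now let $m/\sqrt C\le s$, so that $m/\sqrt C\le u$. Take a mixed-linear learner with worst-case risk $R$. We may assume $R\le r$. Let $V$ be the linear span of the space $E$ from Theorem 1. It depends only on $Z$, and for all $f\in\mathcal F$,

$$\mathbb E\operatorname{dist}^2(f,V)\le8R,\qquad\mathbb E\dim V\le8nr+1\le9CN_0.$$

Use Lemma 1, with $N$ the least power of two that is at least $432N_0$. Then $9CN_0\le NC'/16$, so Lemma 4 applies with $M=m$ and $t_0=1/(8\sqrt u)$. By (7) and $u\le s$,

$$R\gtrsim\min\{r^2u,\ r,\ sr/u\}=r.\qquad∎$$

**Proof of Theorem 3.** The user inputs are task-independent randomness. Let $N$ be the least power of two that is at least $16(m+d)$. For large $c_0$, Lemma 2 supplies a system whose $\rho^2$ is at least an absolute constant times $1/(p\log^4(m+d))$.

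Put $t_0=C^{1/4}/(8\sqrt m)$. Then $\rho\le1$, $t_0\le1$ and $Nt_0\ge1$. Lemma 4 gives a risk of at least $\rho^2t_0/20$, which is the stated lower bound.

For the upper bound, let $\hat f$ minimize $\|g\|^2-\frac2n\sum_ig(x_i,y_i)$ over $\mathcal F$, which is compact in the uniform norm. Note that $\mathbb Eg(x,y)=\langle f,g\rangle$. Comparing $\hat f$ with $f$ and symmetrizing with uniform signs $\varepsilon_i$ gives

$$\mathbb E\|\hat f-f\|^2\le\frac4n\mathbb E\sup_{g\in\mathcal F}\sum_i\varepsilon_ig(x_i,y_i)\le\frac{4\sqrt C}n\Big(\sum_c\mathbb E\sup_\omega A_c(\omega)^2\Big)^{1/2},$$

where $A_c(\omega)=\sum_{i:y_i=c}\varepsilon_i\sigma(\omega\cdot x_i)$. The contraction inequality [23, Theorem 4.12], applied with the square function, gives

$$\mathbb E_\varepsilon\sup_\omega A_c(\omega)^2\le4\,\mathbb E_\varepsilon\Big\|\sum_{i:y_i=c}\varepsilon_ix_i\Big\|_2^2=4\,\#\{i:y_i=c\}.$$

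Summing over $c$ yields $8\sqrt{C/n}$. ∎

### A.4 The matching learner

**Fact 2** (needlets [24]; see [25, Section 2]). *There is a Parseval frame $(\eta_\lambda)$ of $L^2(P)$, indexed by levels $\Lambda_0,\Lambda_1,\dots$, with the following properties. Level 0 involves only harmonic degrees 0 and 1. Level $j\ge1$ involves only degrees strictly between $2^{j-1}$ and $2^{j+1}$. Moreover,*

$$\#\Lambda_j\lesssim2^{jp},\qquad\max_{\lambda\in\Lambda_j}\|\eta_\lambda\|_{L^1}\lesssim2^{-jp/2},\qquad\sup_\omega\sum_{\lambda\in\Lambda_j}|\eta_\lambda(\omega)|\lesssim2^{jp/2}.$$

Let $T^+$ multiply harmonics of degree $\ell$ by $1/\kappa_\ell$ when $\kappa_\ell\neq0$, and by zero otherwise. For $\lambda\in\Lambda_j$ define

$$\psi_\lambda=2^{j\gamma}T\eta_\lambda,\qquad\tilde\psi_\lambda=2^{-j\gamma}T^+\eta_\lambda,\qquad\beta_\lambda=\int f(x,\cdot)\,\tilde\psi_\lambda(x)\,dP\in\mathbb R^C.$$

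**Lemma 5.** *For $\lambda\in\Lambda_j$, we have $\|\tilde\psi_\lambda\|_{L^2}\lesssim1$ and $\|\psi_\lambda\|_\infty\lesssim2^{3j/2}$. For $f\in\mathcal F$ and any finite index set $\Lambda$,*

$$\sum_{\lambda\in\Lambda_j}|\beta_\lambda|\lesssim2^{-3j/2},\qquad\Big\|f-\sum_{\lambda\in\Lambda}\beta_\lambda\psi_\lambda\Big\|^2\lesssim\sum_{\lambda\notin\Lambda}|\beta_\lambda|^2.$$

*Proof.* The first bound follows from Fact 1 and $\|\eta_\lambda\|_{L^2}\le1$. The second follows from $\|T\eta_\lambda\|_\infty\le\|\eta_\lambda\|_{L^1}$.

The function $TT^+\eta_\lambda$ equals $\eta_\lambda$ at level 0, and equals its even part at the other levels. Also,

$$\beta_\lambda=2^{-j\gamma}\int a(\omega)\,TT^+\eta_\lambda(\omega)\,d\nu(\omega).$$

Summing with Fact 2 gives the third bound.

By Fact 1 and the Parseval property, $\|\sum_{\lambda\in\Lambda_j}v_\lambda\psi_\lambda\|^2\lesssim\sum v_\lambda^2$, and likewise for $\tilde\psi_\lambda$. Levels differing by at least two are orthogonal, so these bounds extend to sums over all levels. Hence $g\mapsto\sum_\lambda\langle g,\tilde\psi_\lambda\rangle\psi_\lambda$ is a bounded operator on $L^2(P)$.

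On polynomials this operator equals $TT^+$. By continuity it fixes every function with no harmonics of odd degree at least 3, including each $f(\cdot,c)$. The last claim follows by applying the bound for sums of $\psi_\lambda$ to the omitted terms. ∎

Encode a label $y$ by the vector $z$ with $z_c=C\,\mathbf 1\{y=c\}-1$. Then $\mathbb E[z\mid x]=f(x,\cdot)$ and $\operatorname{Var}(z_c\mid x)\le3C/2$.

**Lemma 6** (feature test). *Suppose $\|\tilde\psi\|_{L^2}^2\le K$, and let $\beta=\mathbb E[\tilde\psi(x)z]$. For integers $L,q\ge1$, put $\tau^2=192K\sqrt C/q$. There is a test using $2Lq$ samples such that, for every task,*

$$\Pr(\text{accept})\le2^{-L}+2|\beta|/\tau,\qquad|\beta|^2\Pr(\text{reject})\le2\tau|\beta|.$$

*Proof.* For $v\in\mathbb R^C$ we have $\langle z,v\rangle_C=v_y-C^{-1}\sum_cv_c$. Its second moment given $x$ is at most $\frac32|v|^2$. So the covariance operator $\Gamma$ of $\tilde\psi(x)z$, taken with respect to $\langle\cdot,\cdot\rangle_C$, has norm at most $3K/2$.

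Let $W$ be the inner product of two independent averages of $q$ copies of $\tilde\psi(x)z$. Then $\mathbb EW=|\beta|^2$ and

$$\operatorname{Var}W=\frac{2\langle\beta,\Gamma\beta\rangle_C}q+\frac{\operatorname{tr}\Gamma^2}{q^2}\le\frac{|\beta|^2\tau^2}{64}+\frac{\tau^4}{128^2}.$$

Compute $L$ independent copies of $W$, and accept if at least half exceed $\tau^2$.

If $|\beta|^2\le\tau^2/2$, Chebyshev's inequality gives $\Pr(W>\tau^2)\le1/16$. The acceptance probability is then at most $2^L16^{-L/2}=2^{-L}$. For larger $|\beta|$ the first claim is trivial.

If $|\beta|\ge2\tau$, Chebyshev's inequality gives $\Pr(W\le\tau^2)\le\tau^2/(8|\beta|^2)$. By Markov's inequality, the rejection probability is at most twice this, which implies the second claim. For smaller $|\beta|$ that claim is trivial. ∎

The following ridge bound is standard [20, 21]. We include its proof.

**Lemma 7.** *Let $(x_i,t_i)$ be i.i.d. with $\mathbb E[t\mid x]=g(x)$, $g\in L^2(P)$, and $\operatorname{Var}(t\mid x)\le v$. Let $\phi(x)\in\mathbb R^d$ satisfy $\|\phi(x)\|_2^2\le B$, where $B>0$. If $\hat w$ minimizes $\sum_{i\le n}(t_i-w\cdot\phi(x_i))^2+B\|w\|_2^2$, then for every $w$,*

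$$\mathbb E\|\hat w\cdot\phi-g\|^2\le4\|w\cdot\phi-g\|^2+\frac{4B\|w\|_2^2}n+\frac{2vd}n.$$

*Proof.* Draw a test input $x_{n+1}$ and write $\phi_i=\phi(x_i)$. Put

$$A=BI+\sum_{i\le n}\phi_i\phi_i^\top,\qquad A_+=A+\phi_{n+1}\phi_{n+1}^\top\preceq2A.$$

By linearity, the risk is the sum of a noise term and the risk with noiseless responses. By exchangeability, the noise term is at most

$$v\,\mathbb E\phi_{n+1}^\top A^{-1}\phi_{n+1}\le2v\,\mathbb E\phi_{n+1}^\top A_+^{-1}\phi_{n+1}\le\frac{2vd}{n+1}.$$

With noiseless responses, let $e$ and $e_+$ be the residuals at $x_{n+1}$ of the fits to $n$ and to $n+1$ points. The normal equations give $e=(1+\phi_{n+1}^\top A^{-1}\phi_{n+1})e_+$, so $e^2\le4e_+^2$. Exchangeability and the optimality of the second fit give $\mathbb Ee_+^2\le\|w\cdot\phi-g\|^2+B\|w\|_2^2/(n+1)$. ∎

**Proof of the upper bounds in Theorem 2.** We prove $R_{\rm ML}\lesssim r$ for all $n\ge C$. Let $J\ge0$ be the least integer with $2^{Jp}\ge N_0$. By (7), $2^{-3J/2}\asymp r\sqrt u$.

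**Core stage.** We select a finite index set $\Lambda$ that contains all levels $j\le J$ and satisfies

$$\mathbb E\sum_{\lambda\notin\Lambda}|\beta_\lambda|^2\lesssim r,\qquad\mathbb E\,\#(\Lambda\cap\Lambda_{J+i})\lesssim N_02^{-i}\quad(i\ge1).\tag{8}$$

If $u=s^{3/(p+3)}$, select nothing above level $J$. By Lemma 5, the omitted sum is $\lesssim2^{-3J}\asymp r^2u=r$.

Otherwise $m\ge\sqrt C\,u$. At level $j=J+i$, put

$$L_i=(p+1)i,\qquad q_i=\lfloor\sqrt C\,u/(2L_i)\rfloor.$$

If $q_i\ge1$, apply Lemma 6 to each $\tilde\psi_\lambda$ at this level, with a fixed $K\asymp1$ from Lemma 5, and keep the accepted indices. All tests may reuse the same core samples. Their threshold satisfies $\tau_i^2\asymp i/u$. By Lemmas 5 and 6, the expected number kept is

$$\lesssim2^{jp-L_i}+2^{-3j/2}\sqrt u\lesssim N_02^{-i}+ru\,2^{-3i/2}\lesssim N_02^{-i},$$

where we used $u\le s$. The expected omitted sum at this level is

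$$\lesssim2^{-3j/2}\sqrt{i/u}\asymp r\sqrt i\,2^{-3i/2}.\tag{9}$$

If $q_i=0$, keep nothing at this level. Then $u\lesssim i$ and the omitted sum is $\lesssim2^{-3j}$, so (9) still holds. This case covers all but finitely many levels. Summing (9) over $i$ proves (8).

**User stage.** For $\lambda\in\Lambda$ at level $j=j(\lambda)$, use the feature

$$\phi_\lambda=2^{|j-J|/4}\,2^{-3j/2}\,\psi_\lambda.$$

By Lemma 5, $\|\phi(x)\|_2^2\le B$, where $B$ is a constant depending on $p$ times $\sum_{\lambda\in\Lambda}2^{|j(\lambda)-J|/2}$. Fact 2 and (8) give

$$\mathbb E\,\#\Lambda\lesssim\mathbb EB\lesssim\sum_{j\le J}2^{jp+(J-j)/2}+N_0\sum_{i\ge1}2^{-i/2}\lesssim N_0.$$

For each class $c$, fit the responses $z_{i,c}$ by the ridge regression of Lemma 7. This learner is mixed-linear. It is the least-squares fit of [1] for a network whose last linear layer holds the user weights.

Compare it with the weights $w_\lambda=2^{-|j-J|/4}2^{3j/2}\beta_\lambda$. By Lemma 5,

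$$\sum_{\lambda\in\Lambda}|w_\lambda|^2\lesssim\sum_j2^{-|j-J|/2}\lesssim1.$$

Apply Lemma 7 conditionally on the core data, with $v=3C/2$, and average over the classes:

$$\mathbb E\|\hat f-f\|^2\lesssim\mathbb E\sum_{\lambda\notin\Lambda}|\beta_\lambda|^2+\frac{\mathbb EB}n+\frac{C\,\mathbb E\,\#\Lambda}n\lesssim r+\frac{N_0}s=2r.$$

Finally, an unrestricted learner can run this procedure with $\lfloor n/2\rfloor$ of its samples as core data and $\lceil n/2\rceil\ge C$ as user data. For these sizes $u\asymp n/C$, which gives $R_{\rm all}\lesssim s^{-(p+3)/(2p+3)}$. ∎

## References

[1] A. Golatkar, A. Achille, A. Ravichandran, M. Polito, S. Soatto. Mixed-privacy forgetting in deep networks. CVPR, 2021. arXiv:2012.13431.

[2] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[3] M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323.

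[4] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.

[5] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.

[6] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.

[7] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. Ann. Statist., 1998.

[8] T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. ICLR, 2019.

[9] R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inf. Theory, 2023. arXiv:2109.08844.

[10] W. Li, F. Liu, L. Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces. arXiv:2605.18468.

[11] J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks. JMLR, 2024.

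[12] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

[13] J. Tahir, S. Ganguli, G. Rotskoff. Features are fate: a theory of transfer learning in high-dimensional regression. arXiv:2410.08194.

[14] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[15] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math., 2024.

[16] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] M. Kolar, J. Lafferty, L. Wasserman. Union support recovery in multi-task learning. JMLR, 2011.

[18] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[19] D. Donoho. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. Appl. Comput. Harmon. Anal., 1995.

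[20] T. Zhang. Leave-one-out bounds for kernel methods. Neural Computation, 2003.

[21] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math., 2022.

[22] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[23] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[24] F. Narcowich, P. Petrushev, J. Ward. Localized tight frames on spheres. SIAM J. Math. Anal., 2006.

[25] P. Baldi, G. Kerkyacharian, D. Marinucci, D. Picard. Adaptive density estimation for directional data using needlets. Ann. Statist., 2009. arXiv:0807.5059.
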